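# The Square-Root Barrier: Lite Benchmarks on Restricted Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

A lite benchmark replaces a large suite of evaluation metrics with a small representative subset. Procaccia, Schiffer, Wang and Zhang showed that, with $m$ alternatives, an $\epsilon$-positionally proportional subset needs $\Theta(\epsilon^{-2}\log m)$ metrics in the worst case. We ask how far this bound can be improved by assuming that the rankings are structured. Our answer covers every domain that is closed under deleting metrics and alternatives: either the required size is bounded independently of $m$, or it is $\Omega(\epsilon^{-1}\sqrt{\log m})$, the square root of the unrestricted bound. We construct a domain that attains the square root and, for every integer $s\ge1$, a domain with required size $\Theta_s\big((\epsilon^{-2}\log m)^{s/(s+1)}\big)$. Positional representation has the same gap and the same growth rates in $m$.

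## 1 Introduction

Evaluating a language model on a full benchmark suite is expensive, so suites such as BIG-bench and HELM come with lite versions. Procaccia et al. (2025) proposed two formal requirements for such a subset, *positional representation* and *positional proportionality*. Both concern how often each alternative is ranked above each cutoff. For both, the worst-case number of metrics grows with the number $m$ of alternatives.

Real leaderboards are not arbitrary. Their rankings are often single-peaked (Gordienko et al., 2026), and their score matrices can be close to rank two (Zeng and Papailiopoulos, 2026). One might hope that stronger and stronger structural assumptions would lower the factor $\log m$ gradually, perhaps to $\log\log m$ or below. We show that this cannot happen. An assumption that does not remove the dependence on $m$ can at best take its square root.

### 1.1 Our Contributions

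Our main result is a lower bound for all *hereditary* domains, meaning classes of profiles closed under deleting metrics and alternatives. If the required size on such a domain is unbounded, then it is at least of order $\sqrt{\log m}$, with a constant that does not depend on the domain.

We then show that this bound is attained, and that it begins an infinite hierarchy with exponents $\frac12,\frac23,\frac34,\dots$. Finally, we observe that several classical domains give no asymptotic improvement at all. Table 1 summarizes the results.

| Domain | Proportionality | Representation (fixed $n/g$) |
|---|---|---|
| Hereditary, bounded dimension | $O_{\mathcal D,\epsilon}(1)$ | $O_{\mathcal D}(1)$ |
| **Every other hereditary domain** | $\Omega(\epsilon^{-1}\sqrt{\log m})$ | $\Omega(\sqrt{\log m})$ |
| $\mathcal D_s$, for $s=1,2,\dots$ | $\Theta_s\big((\epsilon^{-2}\log m)^{\frac s{s+1}}\big)$ | $\Theta_s\big((\log m)^{\frac s{s+1}}\big)$ |
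| Single-peaked, single-crossing, group-separable | $\Theta(\epsilon^{-2}\log m)$ | $\Theta(\log m)$ |

*Table 1: Worst-case number of metrics.*

### 1.2 Related Work

The closest work is that of Procaccia et al. (2025), who treat the unrestricted domain. They prove the tight bound $\Theta(\epsilon^{-2}\log m)$ for proportionality and the nearly tight bound $O(\frac ng\log m)$ for representation. Halpern et al. (2026) obtain exact positional guarantees when the output rankings need not come from the input, and use domain restrictions for a pairwise notion. For sampling approval ballots, Kehne (2026) removes a factor $\log m$ on Euclidean domains by bounding a VC dimension. The easy half of our gap theorem uses the same principle. We know of no earlier lower bound for all hereditary domains, and of no earlier domain with an intermediate rate.

Jumps in growth rates are familiar from counting graphs in hereditary classes (Scheinerman and Zito, 1994; Balogh et al., 2000). Our proof borrows two ideas. Singletons, their complements, and chains are the unavoidable traces of Balogh and Bollobás (2005), and we need a version with multiplicities. The passage from bounded VC dimension to bounded alternation is standard in model theory (Simon, 2015).

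### 1.3 Model

A *profile* consists of metrics $N=[n]$, each strictly ranking the same $m$ alternatives. Let $\sigma_i(a)$ be the position of $a$ in metric $i$, and let $\sigma(a)=(\sigma_i(a))_{i\in N}$. The *cutoff sets* of $a$ are the sets $\{i:\sigma_i(a)\le r\}$ for $0\le r\le m$. Following Procaccia et al., a nonempty $K\subseteq N$ satisfies

- *positional representation* for group size $g$ if $|K\cap S|\ge\lfloor |S|/g\rfloor$ for every cutoff set $S$;
- *$\epsilon$-positional proportionality* if $\big|\frac{|K\cap S|}{|K|}-\frac{|S|}n\big|\le\epsilon$ for every cutoff set $S$.

A *domain* $\mathcal D$ is a class of profiles closed under renaming. It is *hereditary* if it is closed under deleting metrics and alternatives (see Elkind et al., 2022).

Let $\mathrm{PP}_{\mathcal D}(m,\epsilon)$ be the worst-case size of a smallest $\epsilon$-proportional subset, over profiles in $\mathcal D$ with at most $m$ alternatives. Define $\mathrm{PR}_{\mathcal D}(m,\alpha)$ likewise for representation, over all group sizes with $n/g\le\alpha$. Our question is:

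> *How slowly can these quantities grow with $m$ on a hereditary domain?*

We fix $0<\epsilon\le1/5$ and an integer $\alpha\ge4$. Asymptotic bounds hold for all $m$ sufficiently large in terms of $\epsilon$, $\alpha$ and $s$. From here on, hidden constants depend only on displayed subscripts. Logarithms are natural.

**Observation 1.1.** If $K$ is $\frac1{2\alpha}$-proportional and $|K|\ge2\alpha$, then $K$ satisfies representation for every $g\ge n/\alpha$.

Indeed, a cutoff set with $|S|\ge g$ has $|K\cap S|\ge |K||S|/(2n)\ge|S|/g$.

## 2 The Square-Root Gap

A small random sample of metrics is representative whenever the cutoff sets have small VC dimension. This suggests the following dividing line.

**Definition 2.1.** A hereditary domain has *unbounded dimension* if, for every $n$, it contains a profile with $n$ metrics in which all $2^n$ subsets are cutoff sets. Otherwise it has *bounded dimension*.

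**Theorem 2.2.** Let $\mathcal D$ be hereditary. If $\mathcal D$ has bounded dimension, then $\mathrm{PP}_{\mathcal D}$ and $\mathrm{PR}_{\mathcal D}$ are bounded in $m$. Otherwise,
$$\mathrm{PP}_{\mathcal D}(m,\epsilon)=\Omega\big(\epsilon^{-1}\sqrt{\log m}\big),\qquad \mathrm{PR}_{\mathcal D}(m,\alpha)=\Omega\big(\sqrt{\alpha\log m}\big).$$

### 2.1 Realizing Set Systems

Definition 2.1 places no limit on the number of alternatives. Nor can we simply delete most of them, since each deletion shifts the positions of the others. The main step is to show that a bounded number always suffices.

A profile with $n$ metrics *realizes* $S_1,\dots,S_T\subseteq[n]$ if each $S_k$ is a cutoff set. For this it is enough that $\sigma(a_k)+\mathbf 1_{S_k}$ is a constant vector for some alternative $a_k$.

**Theorem 2.3** (Proof in Appendix A)**.** Let $\mathcal D$ be hereditary with unbounded dimension, and let $n\ge3$. Any $T$ subsets of $[n]$ are realized by a profile in $\mathcal D$ with at most $(n+2T+1)^n$ alternatives.

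*Proof sketch.* We find a long, unanimously ordered sequence of blocks of alternatives, each of which exhibits every cutoff set. Ramsey's theorem makes the movement of other alternatives past these blocks uniform. If the movements are varied enough, we can combine them to set all positions directly. If they all push in one direction, they create a steep slope in the positions. Each block must then have many nearby alternatives that cancel the slope. We use these to correct one metric at a time, and each metric multiplies the number of alternatives by at most $n+2T+1$. ∎

### 2.2 Lower Bound

Cheap realization gives a lower bound when it is applied to random sets.

**Lemma 2.4** (Proof in Appendix B)**.** Let $0\le\beta\le1$. Suppose $\mathcal D$ realizes any $T$ subsets of $[n]$, for $n\ge3$, with at most $(nT)^{Cn^\beta}$ alternatives. Then
$$\mathrm{PP}_{\mathcal D}(m,\epsilon)=\Omega_C\big((\epsilon^{-2}\log m)^{\frac1{1+\beta}}\big),\qquad \mathrm{PR}_{\mathcal D}(m,\alpha)=\Omega_C\big((\alpha\log m)^{\frac1{1+\beta}}\big).$$

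*Proof of Theorem 2.2.* For unbounded dimension, combine Theorem 2.3 and Lemma 2.4 with $\beta=1$ and $C=2$.

For bounded dimension, heredity bounds the VC dimension of the cutoff sets of every profile. By Vapnik and Chervonenkis (1971), for all $k\ge k_0(\mathcal D,\epsilon)$, a sample of $k$ independent uniform metrics estimates all their frequencies within $\epsilon$ with probability at least $3/4$. If $n\ge2k^2$, the sample has a repetition with probability at most $1/4$. If $n<2k^2$, take $K=N$. Observation 1.1 then handles representation. ∎

## 3 Intermediate Domains

We next show that the exponential cost in Theorem 2.3 can be necessary. Think of the metrics as ordered by difficulty. Each model has a quality tier and fails all metrics beyond some limit. It may also specialize in a range of metrics ending at that limit.

**Definition 3.1.** A profile is in $\mathcal D_s$ if, after ordering its metrics, it has the following form. There is a list of nonempty intervals $I_1,I_2,\dots$, called *specialties*, with each metric in at most $s$ entries of the list. Each alternative $b$ has an integer *tier*, a *limit* $q_b\in\{0,\dots,n\}$, and at most one specialty, whose right endpoint must be $q_b$. Metric $i$ ranks as follows.

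1. Alternatives with $q_b\ge i$ come first, in increasing order of tier.
2. Within each such tier, those whose specialty contains $i$ come first, in the order of the list.
3. All remaining ties, including those among alternatives with $q_b<i$, are broken by one fixed order.

This domain is hereditary. After deleting metrics, restrict the specialties, drop the empty ones, and renumber the limits.

As an example, let the specialties be singletons. To make an alternative's position on metric 2 worse than on metric 1, add a specialist in metric 2 to its tier. That specialist also pushes down every later tier on metrics 1 and 2, but not on metric 3. After $t$ such tiers, the same operation on metrics 2 and 3 takes about $t$ specialists. On metrics 3 and 4 it then takes order $t^2$, and so on.

**Theorem 3.2** (Proof in Appendix C)**.** For every integer $s\ge1$,
$$\mathrm{PP}_{\mathcal D_s}(m,\epsilon)=\Theta_s\big((\epsilon^{-2}\log m)^{\frac s{s+1}}\big),\qquad \mathrm{PR}_{\mathcal D_s}(m,\alpha)=\Theta_{s,\alpha}\big((\log m)^{\frac s{s+1}}\big).$$

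*Proof sketch.* Specialties of $s$ different lengths shorten the cascade above to $O_s(n^{1/s})$ stages, so Lemma 2.4 gives the lower bound. Conversely, a tier can produce a very fragmented cutoff set only by substantially increasing the number of alternatives with some limit. Few tiers can do so. Stratified sampling handles unfragmented sets by their low variance, and fragmented sets by their small number. ∎

Taking $s=1$ shows that Theorem 2.2 is tight in $m$ for both properties, and also in $\epsilon$ for proportionality.

## 4 Classical Domains

Several familiar restrictions, defined in Elkind et al. (2022), lie at the two extremes.

**Proposition 4.1.** The one-dimensional Euclidean domain has bounded dimension. On the single-peaked, group-separable and single-crossing domains, $\mathrm{PP}=\Theta(\epsilon^{-2}\log m)$ and $\mathrm{PR}=\Theta(\alpha\log m)$.

*Proof.* On a line, a metric at $x$ ranks above $a$ exactly the alternatives strictly between $a$ and $2x-a$. Hence cutoff sets are intervals.

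For the other domains, the upper bounds are those of Procaccia et al. By Lemma 2.4, it suffices to realize $S_1,\dots,S_T$ at polynomial cost. As in their lower bounds, put $a_k,b_k$ in positions $2k-1,2k$, with $a_k$ first exactly on $S_k$. This profile is group-separable, and it is single-peaked on the axis $a_T,\dots,a_1,b_1,\dots,b_T$.

For single-crossing, rank by decreasing score and give $a_k$ the constant score $-3nk$. Whenever $S_k$ contains exactly one of $p,p+1$, add an alternative with score $-3nk\pm(i-p-\frac12)$ on metric $i$, using $+$ if $p\in S_k$. Perturb the intercepts to break ties. Then $\sigma(a_k)+\mathbf 1_{S_k}$ is constant, and there are at most $nT$ alternatives. Scores are affine in $i$, so the profile is single-crossing. ∎

The last construction has a score matrix of rank at most two, so low rank alone does not help either.

## 5 Discussion

Theorem 2.2 also gives a way to prove constant bounds. On a hereditary domain, any bound $o(\sqrt{\log m})$, for either property and a single parameter value, implies bounds independent of $m$ for both properties. Heredity is essential, since padding hard profiles with dummy alternatives can make the growth arbitrarily slow.

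Our results are asymptotic and do not predict subset sizes on current leaderboards. We also leave two questions open. For representation, the best dependence on $\alpha$ in Theorem 2.2 lies between $\sqrt\alpha$ and $\alpha$. And we do not know whether a hereditary domain can have growth $\Theta((\log m)^\gamma)$ for some $\gamma\in(\frac12,1)$ not of the form $s/(s+1)$.

## References

- N. Alon. Transversal numbers of uniform hypergraphs. *Graphs Combin.*, 1990.
- N. Alon. Piercing $d$-intervals. *Discrete Comput. Geom.*, 1998.
- J. Balogh and B. Bollobás. Unavoidable traces of set systems. *Combinatorica*, 2005.
- J. Balogh, B. Bollobás and D. Weinreich. The speed of hereditary properties of graphs. *J. Combin. Theory B*, 2000.
- E. Elkind, M. Lackner and D. Peters. Preference restrictions in computational social choice: A survey. arXiv:2205.09092, 2022.
- P. Gordienko, C. Jansen, J. Rodemann and G. Schollmeyer. Beyond Arrow: From impossibility to possibility in multi-criteria benchmarking. arXiv:2602.07593, 2026.
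- D. Halpern, X. Liu, E. Micha, Y. P. Ng and W. Suksompong. Proportionality in ranking compression. arXiv:2610.23193, 2026.
- G. Kehne. Proportionality from sampled approvals. arXiv:2606.10446, 2026.
- A. D. Procaccia, B. Schiffer, S. Wang and S. Zhang. Metritocracy: Representative metrics for lite benchmarks. arXiv:2506.09813, 2025.
- E. Scheinerman and J. Zito. On the size of hereditary classes of graphs. *J. Combin. Theory B*, 1994.
- P. Simon. *A Guide to NIP Theories*. Cambridge University Press, 2015.
- V. Vapnik and A. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.*, 1971.
- Y. Zeng and D. Papailiopoulos. You don't need to run every eval. arXiv:2606.24020, 2026.

## Appendix A: Proof of Theorem 2.3

The *comparison set* $L(b,a)$ is the set of metrics that rank $b$ above $a$. Thus
$$\sigma(a)=\mathbf 1+\sum_b\mathbf 1_{L(b,a)}.$$
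Write $f\equiv f'$ if $f-f'$ is constant. The *trace* of $L$ on $J$ is $L\cap J$. Besides Ramsey's theorem, we use three known results.

- **Erdős–Szekeres.** Every sufficiently long real sequence has a subsequence of prescribed length that is strictly monotone or constant.
- **Sauer–Shelah.** A family of VC dimension at most $v$ on $y$ points has at most $(y+1)^v$ members.
- **Piercing** (Alon, 1998, following Tardos and Kaiser). Consider a finite family of sets, each a union of $d$ closed real intervals. If no $k+1$ are pairwise disjoint, then some $2d^2k$ points meet them all.

### A.1 Stacking Blocks

A *stack* is a sequence of disjoint sets of alternatives, called *blocks*, such that every metric ranks each block entirely above the next.

**Lemma A.1.** If $\mathcal D$ is hereditary with unbounded dimension, one of the following holds.

1. Any $T$ sets are realized in $\mathcal D$ with at most $2T$ alternatives.
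2. There is a $w$ such that, for every $\nu$, there are profiles in $\mathcal D$ on metrics $[\nu]$ with arbitrarily long stacks and two further properties. In each block, every subset of $[\nu]$ is a cutoff set of some member. Also, the indicator of every comparison set changes value at most $w$ times along $[\nu]$.

*Proof. Step 1: cells.* Call a set $J$ of metrics *split* if there are positions $r_i$ such that every $S\subseteq J$ equals $\{i\in J:\sigma_i(a_S)\le r_i\}$ for some $a_S$.

Suppose arbitrarily large sets are split. Close the desired family under complements, and keep only its alternatives $a_S$. In each metric $i$, exactly half of them were at or above $r_i$. So $S$ is now the cutoff set of $a_S$ at the middle position, and outcome 1 holds.

Assume instead that split sets have size at most $v$. Any $y$ thresholds $(i,r)$ partition the alternatives into *cells*, according to which inequalities $\sigma_i(a)\le r$ hold. A shattered set of thresholds uses distinct metrics, which form a split set. Hence there are at most $(y+1)^v$ cells.

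*Step 2: stacks.* Suppose that comparison sets, or cutoff sets, have unbounded VC dimension over $\mathcal D$. Take a profile on $[k]$ in which every $S\subseteq[k]$ is a set of that kind. For comparison sets, choose $a_S\ne b_S$ with $S=L(b_S,a_S)$. For cutoff sets, choose $a_S=b_S$ having $S$ as a cutoff set.

Say that a set $X$ of alternatives *covers* $J$ if the sets $S$ with $a_S,b_S\in X$ shatter $J$. We claim that for any $d,Q$ and large $k$, the restriction to some $d$ metrics has a stack of $Q$ blocks covering them.

Let $|J|=2d$. A set $X$ covering $J$ has at least two members, since the cutoff sets of one alternative are nested. Its *span* is the disjoint union, over $i\in J$, of the intervals $[\min\sigma_i(X),\max\sigma_i(X)]$.

Fix $Q'$, and suppose no $J$ has $Q'$ covering sets with pairwise disjoint spans. By the piercing theorem, $O_{d,Q'}(k^{2d})$ points $(i,r)$ meet all spans for all $J$. We may round each $r$ down to an integer. Use both $(i,r)$ and $(i,r-1)$ as thresholds. Then every set covering $J$ is separated by a threshold on a metric of $J$.

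For cells $C,C'$, consider the sets $S$ with $a_S\in C$ and $b_S\in C'$. They agree on every metric at which a threshold separates $C$ from $C'$. They shatter no $2d$ of the remaining metrics, since $C\cup C'$ would cover these without being separated. So there are at most $(k+1)^{2d}$ such sets. Summing over pairs of cells bounds $2^k$ by a polynomial in $k$, a contradiction.

Thus some $J$ has $Q'$ covering sets with disjoint spans. If $Q'$ is large, repeated use of Erdős–Szekeres gives $Q$ of them that each metric of $J$ ranks in one common order or its reverse. At least $d$ metrics agree, which proves the claim.

*Step 3: conclusion.* If comparison sets have unbounded VC dimension, take from each block a pair whose comparison set is the next desired set. Deleting all other alternatives gives outcome 1.

Otherwise their VC dimension is less than some $u$. Apply the claim to cutoff sets with $d$ large. Color each $u$-set of metrics by a binary pattern that no comparison set has on it. Ramsey's theorem gives $\nu$ metrics on which one pattern never occurs as a subsequence. A binary word with $2u$ changes contains every pattern of length $u$. So outcome 2 holds with $w=2u$. ∎

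### A.2 Sets with Few Changes

For $i<j$, a set *rises* from $i$ to $j$ if it contains $j$ but not $i$. It *falls* if it contains $i$ but not $j$. A subset of an ordered set $J$ is *proper* if it is neither empty nor $J$. Prefixes and suffixes may be improper.

Fix a multiplicity $\mu$. A multiset $\mathcal F$ *supplies* $P\subseteq J$ if at least $\mu$ members have trace $P$ on $J$. On $J$, we call $\mathcal F$

- *rich* if it supplies all singletons, or all complements of singletons, or all proper prefixes and suffixes;
- *rising* if it supplies all proper suffixes and, for each $i<j$, at most $4(\mu-1)$ members fall;
- *falling* if it is rising in the reverse order;
- *flat* if, for each $i<j$, at most $4(\mu-1)$ members rise and at most $4(\mu-1)$ fall.

Each property passes to subsets of $J$. Richness has the following consequence.

**(R)** If $\mathcal F$ is rich on $n\ge2$ metrics and $f$ is an integer vector with $\max f-\min f\le R$, then $f$ equals, up to a constant, a sum of at most $nR$ indicators of proper supplied sets. Each set is used at most $R$ times.

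In the three cases, the coefficients are $f(i)-\min f$, or $\max f-f(i)$, or $|f(i+1)-f(i)|$.

**Lemma A.2.** For all $w,k,\mu$ and sufficiently large $\nu$, every multiset of subsets of $[\nu]$ with at most $w$ changes each is rich, rising, falling or flat on some $k$-set $J$. Unless the outcome is rich, consecutive elements of $J$ have opposite parities.

*Proof.* Group the elements into pairs $\{2p-1,2p\}$. Color each $(2k+1)$-tuple of pairs by the number of members with each possible trace on it, capped at $\mu$. Keep only a long homogeneous sequence of pairs. Choose $J$ with alternating parities, from pairs far from each other and from the ends.

Suppose $4\mu-3$ members rise from $i$ to $j$, where $i,j\in J$. Together they have at most $4\mu w$ changes. So before $i$, between $i$ and $j$, and after $j$, there are runs of $k+1$ pairs on which each of them is constant. Let $x,y,z$ be a member's values on these runs. At least $\mu$ members satisfy the same one of
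$$(x,y)=(0,1),\qquad (y,z)=(0,1),\qquad (x,y)=(1,1),\qquad (y,z)=(0,0).$$

In the first two cases, they show a suffix on a tuple of pairs, with the cut just before the middle pair. In the third, they miss $i$ and contain $k$ pairs on each side. In the fourth, they contain $j$ and miss $k$ pairs on each side.

By homogeneity, the same pattern occurs $\mu$ times on every tuple. The pairs of $J$ can be extended at the two ends to a tuple with any one of them in the middle. So in the first two cases, all proper suffixes of $J$ are supplied. In the last two, the multiset is rich on the elements of the appropriate parity in the pairs of $J$.

The same argument applies to falls, with prefixes in place of suffixes. Combining the two conclusions gives the four outcomes. ∎

### A.3 Making the Stack Uniform

Fix $S_1,\dots,S_T\subseteq[n]$ and put $M=(n+2T+1)^n$. We may assume outcome 2 of Lemma A.1. Choose $\nu_3\ll\nu_2\ll\nu_1\ll\nu\ll Q$, each sufficiently large in terms of $n,T,w$ and its predecessors.

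Take a very long stack on $[\nu]$, and choose a *marker* from every other block. The *state* of an alternative $b$ at marker $z$ is $L(b,z)$. States only grow along the stack. Color each 4-tuple of markers by the set of pairs $(L,L')$, with $L\ne L'$, for which some alternative has states $L,L,L',L'$.

By Ramsey's theorem, there are markers $z_0,\dots,z_{4Q}$ whose 4-tuples all have the same color. Call the pairs in this color *steps*, and the sets $L'\setminus L$ *increments*. We refer to marker indices as *times*. Let $X_t$ be a block between $z_{t-1}$ and $z_t$. No alternative has been deleted yet.

Call $b$ *static* if its state is constant on the times $[Q,3Q]$, and call this value its *static state*. Call a state of $b$ *lasting* if $b$ holds it at two consecutive times. We record three facts.

**(F1)** For each step $(L,L')$ and $1\le u\le4Q-2$, some alternative has state $L$ up to time $u$ and state $L'$ afterwards. This follows from the tuple $(0,u,u+1,4Q)$.

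**(F2)** Each set in a step is the static state of at least $Q-1$ alternatives. Apply (F1) with $u<Q$ or $u\ge3Q$.

**(F3)** Two different lasting states of $b$ form a step. Any $\nu+2$ consecutive times contain a repeated state. Hence a nonstatic alternative has different lasting states in $[0,Q]$ and $[3Q,4Q]$, and each of its lasting states belongs to a step.

Call $t$ *admissible* if $Q+2\le t\le3Q-1$. For such $t$, let $L_b^-(t)$ be the last state that $b$ holds at two consecutive times that are both at most $t-1$. Let $L_b^+(t)$ be the first that it holds at two consecutive times that are both at least $t$. For static $b$, both equal its static state.

Call times *far apart* if they differ by more than $2\nu$. The set $L_b^-(t)$ contains the state at time $t-\nu-1$, and $L_b^+(t)$ is contained in the state at time $t+\nu$. So for $a\in X_t$ and far-apart admissible times $t<t'$,
$$L_b^-(t)\subseteq L(b,a)\subseteq L_b^+(t)\subseteq L_b^-(t').\tag{1}$$

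Say that $b$ is *local to $t$ on $J$* if $J\subseteq L_b^+(t)\setminus L_b^-(t)$. By (1), its comparison set with any member of a block at a far-apart admissible time then contains $J$ or misses $J$.

Our goal is to choose $n$ metrics, far-apart admissible times $t_1<\dots<t_T$, *anchors* $a_k\in X_{t_k}$, and a set $B$ of at most $M-T$ other alternatives, so that every vector
$$E_k=\mathbf 1_{S_k}+\sum_{b\in B}\mathbf 1_{L(b,a_k)}$$
is constant on the chosen metrics, which we identify with $[n]$. The anchors are ordered unanimously, so deleting everything else then proves the theorem.

### A.4 Correcting One Metric at a Time

Intervals and distances in a set $V$ of metrics refer to its induced order.

**Lemma A.3.** Suppose the static states are rich or rising on $V$ with multiplicity $M$, where $|V|\ge\nu_3$. Suppose also that at least $Q/2$ admissible times $t$ satisfy:

**(★)** If $a\in X_t$, and $i<j$ in $V$ are at distance at least $2M$ with $\sigma_i(a)>\sigma_j(a)$, then at least $2M$ alternatives $b$ are local to $t$ on $V\cap[i,j]$ and have $L(b,a)$ falling from $i$ to $j$.

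Then the goal can be met.

*Proof.* For each such $t$, choose $a\in X_t$ with a cutoff set consisting of every other element of $V$. Start with $W_1=V$, and repeat the following for $p=1,\dots,n-1$.

Pick $i$ among the first two elements of $W_p$ and $j$ among the last two, with $\sigma_i(a)>\sigma_j(a)$. Take $2M$ alternatives from (★). Their comparison sets with $a$ are all constant on an interval $W_{p+1}$ strictly between $i$ and $j$, of size at least $(|W_p|-4)/(2Mw+1)$. If $M$ of the sets miss $W_{p+1}$, put $i_p=i$. Otherwise $M$ of them contain it, and we put $i_p=j$.

Finally choose $i_n\in W_n$, and write $J_p=\{i_p,\dots,i_n\}$. For each $p<n$, we have $M$ alternatives, local to $t$ on $J_p$, whose comparison sets share a trace $P_p$ on $J_p$. This trace is whichever of $\{i_p\}$ and $J_{p+1}$ is a prefix of $J_p$. By pigeonhole, $T$ far-apart times yield the same sequence $i_1,\dots,i_n$. Use these metrics and times, with the chosen alternatives $a$ as anchors.

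Start with $B=\emptyset$, and process $p=n-1,\dots,1$. Suppose every $E_k$ is constant on $J_{p+1}$, and let $R=|B|$. Let $d_k$ be the value of $E_k$ on $J_p\setminus P_p$ minus its value on $P_p$. Then $|d_k|\le R+1$.

First, add at most $n(R+1)$ static alternatives whose total contribution on $J_p$ is $(R+1)\mathbf 1_{J_p\setminus P_p}$, up to a constant. This is possible by (R) or by the supply of suffixes. Then, for each $k$, add $d_k+R+1$ alternatives local to $t_k$ with trace $P_p$. These make $E_k$ constant on $J_p$, and they change every other $E_{k'}$ by a constant there.

The round multiplies $|B|+1$ by at most $1+n+2T$. In total we use at most $T+(n+2T+1)^{n-1}\le M$ alternatives, including the anchors. Every pool that we draw from has $M$ members, so unused ones are always available. ∎

### A.5 Case Analysis

Apply Lemma A.2 to the static states, with multiplicity $M$, to obtain $V_1$ of size $\nu_1$. Increments have at most $2w$ changes. Apply the lemma to them inside $V_1$, with multiplicity 1, to obtain $V_2$ of size $\nu_2$. We may reverse the order of the metrics whenever convenient.

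**Case 1: the static states are rising or falling.** Assume rising. By (F2), every set in a step is a suffix on $V_1$.

Take an admissible $t$ and $a,i,j$ as in (★), with $V=V_1$. Since $i$ and $j$ are at distance at least 6, static alternatives contribute at least $6M-4M=2M$ to $\sigma_j(a)-\sigma_i(a)$. This difference is negative, so at least $2M$ nonstatic $b$ have $L(b,a)$ falling. For each, (F3) and (1) show that on $V_1$ the set $L_b^+(t)$ is a suffix containing $i$, and $L_b^-(t)$ is a suffix missing $j$. Thus (★) holds, and Lemma A.3 applies.

**Case 2: the static states and the increments are both rich.** Choose any $n$ metrics of $V_2$ and any anchors at far-apart admissible times. By (R), each $\mathbf 1_{S_k}-\mathbf 1_{S_{k+1}}$ is, up to a constant, a sum of at most $2n$ indicators of proper traces of increments.

Realize these by (F1), using distinct switching times $u\in[t_k,t_{k+1}-2]$. The resulting alternatives are distinct. None is an anchor, since each has a proper comparison set with some anchor. Now $E_1\equiv\dots\equiv E_T$, and the entries of $E_1$ differ by at most $2nT$. By (R), at most $2n^2T$ static alternatives make all these vectors constant. The total is at most $T+2nT+2n^2T\le6n^2T\le M$.

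**Case 3: all remaining possibilities.** The static states are rich or flat. If they are flat, (F2) shows that every set in a step has an improper trace on $V_1$, so the increments are flat too. In either event, we may assume that the increments are rising or flat. Every increment is then a suffix on $V_2$.

Put $G_t^\pm=\sum_b\mathbf 1_{L_b^\pm(t)}$ and $G=G_{2Q}^-$. Choose $V_3\subseteq V_2$ of size $\nu_3$ on which $G$ is strictly monotone or constant. If the static states are flat, then by (F3) the values of $G$ on $V_1$ differ by at most $4M$, so $G$ is constant on $V_3$. Hence the static states are rich in Cases 3b and 3c below.

*Case 3a: $G$ is constant and the increments are flat.* For every admissible $t$, the vector $G_t^-$ is constant on $V_3$, and each $L_b^+(t)\setminus L_b^-(t)$ contains or misses $V_3$. So for $a\in X_t$, we have $\sigma(a)\equiv\sum_b\mathbf 1_{L(b,a)}$ on $V_3$, where the sum is over the alternatives local to $t$ on $V_3$.

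Choose $a$ with a cutoff set consisting of every other element of $V_3$. Apply Lemma A.2 to these comparison sets inside $V_3$, with $k=n$ and $\mu=1$. Any outcome other than rich makes $\sigma(a)$ monotone on $n\ge3$ metrics that lie alternately inside and outside a cutoff set. That is impossible, so the outcome is rich.

By pigeonhole, $T$ far-apart times give the same $n$ metrics. For each $k$, (R) gives at most $n$ alternatives local to $t_k$ that contribute $-\mathbf 1_{S_k}$ to $E_k$, up to a constant. They contribute constants to the other vectors. Their traces are proper, so they are distinct for different $k$ and are not anchors. The total is at most $(n+1)T\le M$.

*Case 3b: $G$ is strictly increasing, or $G$ is constant and the increments are rising.* For admissible $t\ge2Q+3$, the vector $G_t^--G$ is a sum of suffix indicators on $V_3$. If the increments are rising, then (F1) with $u=2Q$ shows that every proper suffix occurs in this sum. So $G_t^-$ is strictly increasing on $V_3$.

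Take $a,i,j$ as in (★), with $V=V_3$. We have $G_t^-(j)-G_t^-(i)\ge2M$ and
$$\sigma(a)=\mathbf 1+G_t^-+\sum_b\mathbf 1_{L(b,a)\setminus L_b^-(t)}.$$
Hence at least $2M$ sets in this sum fall from $i$ to $j$. For each such $b$, the increment $L_b^+(t)\setminus L_b^-(t)$ is a suffix on $V_3$ containing $i$. So $b$ is local on $V_3\cap[i,j]$, and $L(b,a)$ itself falls. Lemma A.3 applies.

*Case 3c: $G$ is strictly decreasing.* For admissible $t<2Q-2\nu$, the vector $G-G_t^+$ is a sum of suffix indicators on $V_3$. So $G_t^+$ is strictly decreasing there. For $a\in X_t$,
$$\sigma(a)=\mathbf 1+G_t^+-\sum_b\mathbf 1_{L_b^+(t)\setminus L(b,a)}.$$
If $i<j$ in $V_3$ are at distance at least $2M$ and $\sigma_i(a)<\sigma_j(a)$, at least $2M$ sets in this sum fall. As before, each such $b$ is local on $V_3\cap[i,j]$, and now $L(b,a)$ rises. Reversing the order of the metrics gives (★) and preserves richness. Lemma A.3 applies, which completes the proof. ∎

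## Appendix B: Proof of Lemma 2.4

We use standard random constructions, as in Procaccia et al. (2025) and Alon (1990). Let $h=\lfloor1/(25\epsilon^2)\rfloor$ for proportionality and $h=\alpha$ for representation. Let $n=qh$, and fix a nonempty $K$ with $|K|\le n/2$. We first show that a random set violates the requirement for $K$ with probability at least $11^{-q}$.

For representation, take $g=q$. A uniform $q$-set misses $K$ with probability at least $((n/2-q)/n)^q\ge4^{-q}$.

For proportionality, let $x=\mathbf 1_K/|K|-\mathbf 1/n$. Then $\sum_ix_i=0$ and $\|x\|_1\ge1$. Choose independent uniform signs $\xi_i$, and split $[n]$ into $q$ groups of size $h$. For a group $U$, the symmetric variable $Y_U=\sum_{i\in U}\xi_ix_i$ has fourth moment at most $3\|x_U\|_2^4$. By the Paley–Zygmund inequality, $Y_U\ge\|x_U\|_2/2$ with probability at least $3/32>1/11$. If this holds for all groups, then $S=\{i:\xi_i=1\}$ has
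$$\sum_{i\in S}x_i=\frac12\sum_UY_U\ge\frac{\|x\|_1}{4\sqrt h}>\epsilon.$$

Draw $T=n\,11^q$ sets independently. The probability that some $K$ survives them all is at most $2^ne^{-n}<1$. So there are $T$ sets whose realization forces $|K|>n/2$.

For $q\ge h$ we have $\log(nT)=O(q)=O(n/h)$. The realization therefore uses $\exp(O(Cn^{1+\beta}/h))$ alternatives. Taking the largest $q$ for which this bound is at most $m$ gives $n=\Omega_C((h\log m)^{1/(1+\beta)})$. ∎

## Appendix C: Proof of Theorem 3.2

### C.1 Lower Bound

Let $H=\lceil n^{1/s}\rceil$. For $p\in[n-1]$, let $H^j$ be the largest power of $H$ dividing $n-p$. Put $\pi(p)=p+H^j$ and $I_p=(p,\pi(p)]$. We have $j<s$, and intervals of the same length are disjoint. So each metric lies in at most $s$ specialties.

Given $S_1,\dots,S_T$, put one alternative with each limit $p\in[n-1]$ in tier 0. Tier $t\in[T]$ contains an alternative $a_t$ with limit $n$, which comes first in its tier in the tie-breaking order. None of these alternatives has a specialty. Tier $t$ also contains $x_{p,t}$ alternatives with specialty $I_p$. Then
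$$\sigma_{p+1}(a_t)-\sigma_p(a_t)=x_{p,t}-1-\sum_{p':\,\pi(p')=p}\ \sum_{t'\le t}x_{p',t'}.$$
In increasing order of $p$, choose $x_{p,t}\ge0$ to make this equal to $\mathbf 1_{S_t}(p)-\mathbf 1_{S_t}(p+1)$. This realizes every $S_t$.

The totals $y_p=\sum_tx_{p,t}$ satisfy $y_p\le T(2+\sum_{\pi(p')=p}y_{p'})$. By induction, $y_p\le(nT)^e$ if every $\pi$-path ending at $p$ has at most $e$ vertices. Applying $\pi$ lowers the base-$H$ digit sum of $n-p$ by one, so we may take $e=s(H-1)$. The profile thus has at most $3(nT)^{sH}$ alternatives. Lemma 2.4 with $\beta=1/s$ gives both lower bounds.

### C.2 Counting Fragmented Sets

Fix a profile in $\mathcal D_s$. Give each alternative $b$ three *tokens*, which are possibly empty intervals partitioning $[n]$: its specialty, the rest of $[1,q_b]$, and $(q_b,n]$. List the tokens tier by tier, with the specialty tokens of a tier in list order followed by its tokens of the second kind. Put all tokens of the third kind at the very end. Break ties by the fixed order. Metric $i$ ranks the alternatives in the order of their tokens containing $i$.

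For an initial segment of this list, let $F(i)$ count its tokens containing $i$. If its last token is $P$ and belongs to $b$, then $\sigma(b)=F$ on $P$. Hence every cutoff set is a disjoint union of three *pieces* of the form $P\cap\{F\le r\}$. A *run* of a set is a maximal interval in it.

**Lemma C.1.** For each $c\ge1$, at most $Z(m+1)^{3/c^{1/s}}$ distinct pieces have $c$ runs, where $Z=4s^2n^7\log(m+1)$.

*Proof.* If the segment ends with a token of the third kind, then $F$ is nonincreasing and the piece is an interval.

The other tokens of a tier form at most $sn+1$ consecutive stages: one for each specialty, and one consisting of prefixes. Within a stage, each difference $F(i)-F(j)$ changes monotonically, so $F$ induces at most $n^2$ weak orders. Each has at most $n$ nonempty sublevel sets, and there are at most $n^2$ choices of $P$. Thus a tier yields at most $2sn^6$ nonempty pieces. There are at most $m$ tiers, which settles $c<3^s$.

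For $c\ge3^s$, put $H=c^{1/s}/3$ and $R=(m+1)^{1/H}$. At a given tier, let $d_q$ be one plus the number of alternatives of earlier tiers with limit $q$. Let $x_j$ count the alternatives of this tier with specialty $I_j$. Call the tier *exceptional* if $x_j>d_q/(sR)$ for some $j$, where $q=\max I_j$.

An exceptional tier multiplies some $d_q\in[1,m+1]$ by at least $1+1/(sR)$. So at most $2nsR\log(m+1)$ tiers are exceptional, and they yield at most $ZR$ pieces. It remains to show that no other tier yields a piece with $c$ runs.

Let $S=\{F\le r\}$ come from a tier that is not exceptional. Take $u<v$ with $u\in S$ and $v\notin S$. Each alternative contributes a prefix to $F$, except that an alternative of this tier may contribute only its specialty. Therefore
$$1\le F(v)-F(u)\le\sum_{j:\ v\in I_j,\ u\notin I_j}x_j-\sum_{u\le p<v}(d_p-1).$$
The first sum has at most $s$ terms. So some specialty $I_j$ contains $v$, misses $u$, and has a right endpoint $q$ with
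$$d_q\ge sRx_j\ge R\max_{u\le p<v}d_p.\tag{2}$$

An *exit* is a pair $(p,p+1)$ with $p\in S$ and $p+1\notin S$. Say that an interval $W$ has *depth* at most $e$ if each of its metrics lies in at most $e$ specialties that do not contain $W$. We show by induction on $e$ that such a $W$ contains at most $(H+1)^e-1$ exits. For $e=0$, this follows from the existence of the specialty in (2).

For $e\ge1$, we may assume $S\cap W\ne\emptyset$. Let $u=q_0=\min(S\cap W)$. While possible, let $v_k$ be the first element of $W\setminus S$ after $q_{k-1}$, and obtain $q_k\ge v_k$ from (2) applied to $u,v_k$. Then $d_{q_k}\ge R^k$, so there are at most $H$ rounds.

Each window $W_k=[v_k,q_k]\cap W$ lies in a specialty that misses $u$, so it has depth at most $e-1$. Every exit in $W$ ends at some $v_k$ or lies inside some $W_k$. Hence there are at most $H(H+1)^{e-1}\le(H+1)^e-1$ exits.

Taking $W=[n]$ shows that $S$, and so each piece cut from it, has at most $(H+1)^s\le(2H)^s<c$ runs. ∎

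### C.3 Upper Bound

Put $\delta=\epsilon/12$ and $k=\big\lceil(6\delta^{-2}\log(m+1))^{s/(s+1)}\big\rceil$. If $n\le k$, take all metrics.

Otherwise, let $n_0=\lceil4\epsilon^{-2}\log(2m)\rceil$, which exceeds $k$ for large $m$. If $n>n_0$, first pass to an $(\epsilon/2)$-proportional subset of size $n_0$. As in Procaccia et al., one exists by Hoeffding's inequality and a union bound. Next, let $d=\lfloor n/k\rfloor$ and discard fewer than $d$ metrics, so that the rest form $k'\in[k,2k]$ consecutive strata of size $d$. This changes each frequency by at most $1/k\le\epsilon/4$. The remaining profile is still in $\mathcal D_s$.

Choose one metric uniformly and independently from each stratum. Consider a piece with $c$ runs, and let $u=\min(c,k)$. The piece splits at most $2u$ strata. By Hoeffding's inequality, its frequency in the sample is off by more than $\delta$ with probability at most $2\exp(-\delta^2k^2/u)$. By Lemma C.1, the number of such pieces is at most
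$$Z\exp\big(3u^{-1/s}\log(m+1)\big)\le Z\exp\big(\tfrac12\delta^2k(k/u)^{1/s}\big)\le Z\exp\big(\tfrac12\delta^2k^2/u\big).$$

Summing over $c$ bounds the failure probability by $2n_0Z\exp(-\delta^2k/2)$. This tends to zero, because $n_0Z$ is polynomial in $\log m$ while $k$ grows as a positive power of $\log m$. Every cutoff set consists of three pieces, so the total error is at most $\epsilon/2+\epsilon/4+3\delta=\epsilon$. Thus $\mathrm{PP}_{\mathcal D_s}(m,\epsilon)\le2k$.

Finally, take $\epsilon=1/(2\alpha)$. The chosen subset either is $N$ or has size at least $k\ge2\alpha$. Observation 1.1 gives $\mathrm{PR}_{\mathcal D_s}(m,\alpha)=O_s\big((\alpha^2\log m)^{s/(s+1)}\big)$. ∎
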